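# A Short Proof of Consistency for Adversarial Estimation on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Illichmann and Zacchia (2026) prove that an adversarial estimator recovers the parameters of a network equilibrium model from one large graph. This note gives a simpler proof. Two elementary lemmas and a union bound replace their seven intermediate results. The argument needs no dependence graph, no coloring, and no uniform law of large numbers over parameters and discriminators jointly. It yields the full theorem, under fewer assumptions and with an effective sample size that is never smaller than theirs.

**JEL Classification Codes:** C13, C21, C45

**Keywords:** Networks, Adversarial Estimation, Consistency, Hölder's Inequality

## 1 Introduction

Many network data sets consist of one graph and one vector of equilibrium outcomes. The neighborhoods of different nodes overlap, and a single shock can reach all of them. Any consistency proof in this setting must explain why an average over neighborhoods still behaves like an average over many observations.

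Illichmann and Zacchia (2026), henceforth IZ, answer this question for an estimator that makes simulated neighborhoods hard to distinguish from observed ones. Their main result is the consistency theorem, their Theorem 2. Its proof localizes the losses through Picard iteration and colors a dependence graph to obtain independent blocks. It then proves a uniform law for the localized criterion and removes the localization from both the sample and the population criterion.

This note keeps their device of resampling distant shocks and shortens the argument around it. Three observations do the work.

1. Resampling preserves the law of each loss, so there is no population bias to remove. The sample error follows from the equilibrium equation and bounded convergence.
2. Independent blocks are unnecessary. It is enough to count how many losses use a given shock and to integrate out the shocks one at a time.
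3. Consistency requires an upper bound at the true parameter and a lower bound away from it. The upper bound involves one parameter value. The lower bound needs only one discriminator for each parameter value.

The tools come from earlier work. The criterion is due to Goodfellow et al. (2014), and its use for structural estimation to Kaji, Manresa, and Pouliot (2023). Lemma 1 is a comparison argument in the tradition of Dobrushin (1970) and a variant of IZ's Lemma 7. Lemma 2 is a known consequence of the inequality of Finner (1992); see Gavinsky et al. (2015) and Wang, Ramon, and Guo (2014, Lemma 4 and Corollary 7). The latter authors already observe that it improves on the coloring method of Janson (2004). One-sided consistency arguments go back to Wald (1949). Choosing finitely many tests along a net of the model follows Yatracos (1985), an idea applied to adversarial estimation by Zhu, Jiao, and Tse (2019). The contribution here is to combine these tools into a short proof of IZ's theorem. Both lemmas are proved in full.

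Other limit theories for network data include Kojevnikov, Marmer, and Song (2021), Sasaki (2025), and Jiang et al. (2025). They impose conditions on dependence coefficients and are not used below. I know of no proof of the present theorem other than IZ's, which is therefore the benchmark.

Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. Appendix A contains the entire consistency proof. Appendix B compares the two proofs and treats IZ's auxiliary results on separation and identification.

## 2 Model

Section 2.1 defines the criterion. Section 2.2 records the structural assumptions, with IZ's labels.

### 2.1 Statistical model

For each $n$, fix an undirected graph $G_n$ on the nodes $1,\dots,n$ and node covariates $X_n$. All probabilities are conditional on these. Let $B_r(u)$ be the ball of radius $r$ around $u$, and write
$$\nu_n(r):=\max_u|B_r(u)|,\qquad \|y\|_{\infty,B}:=\max_{i\in B}|y_i|.$$
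Given $\theta\in\Theta\subset\mathbb R^p$ and shocks $e\in\mathbb R^n$, the model produces an equilibrium $Y^\theta(e)\in\mathbb R^n$. The data are $Y^{\theta_0}(\varepsilon)$, with $\theta_0\in\Theta$. Simulations use an independent copy $\tilde\varepsilon$ of $\varepsilon$. Put $\zeta:=(\varepsilon,\tilde\varepsilon)$.

Fix $k\ge1$. The *ego object* $S(u;y)$ is the subgraph induced on $B_k(u)$, rooted at $u$ and marked with the covariates and the outcomes $y$. It is taken up to root-preserving relabeling, with the quotient $\sigma$-algebra. A *discriminator* is a measurable function from ego objects to $[0,1]$. For a sieve $\{D_\phi:\phi\in\Phi_n\}$ of discriminators, define
$$\ell_u(\theta,\phi;\zeta):=\log D_\phi\big(S(u;Y^{\theta_0}(\varepsilon))\big)+\log\big[1-D_\phi\big(S(u;Y^{\theta}(\tilde\varepsilon))\big)\big],$$
$$\widehat V_n(\theta,\phi):=\frac1n\sum_u\ell_u(\theta,\phi;\zeta),\qquad V_n(\theta,\phi):=\mathbb E\,\widehat V_n(\theta,\phi).$$
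The estimator is any $\hat\theta_n\in\Theta$ such that
$$\sup_{\phi\in\Phi_n}\widehat V_n(\hat\theta_n,\phi)\le\inf_{\theta\in\Theta}\sup_{\phi\in\Phi_n}\widehat V_n(\theta,\phi)+\xi_n,\qquad \xi_n\xrightarrow{p}0.\tag{2.1}$$

Let $V_n^*(\theta)$ be the supremum of the population criterion over all discriminators. At $\theta_0$ the observed and simulated objects have the same law. Since $D(1-D)\le1/4$, with equality at $D=1/2$,
$$V_n(\theta_0,\phi)\le V_n^*(\theta_0)=-\log4\qquad\text{for all }\phi.\tag{2.2}$$

### 2.2 Structural assumptions

The following conditions hold throughout, for all $n$ and $\theta$. The map $h_\theta:\mathbb R^n\to\mathbb R^n$ may depend on $(G_n,X_n)$.

**(A2) Locality.** The coordinate $h_{\theta,i}(y)$ is a function of $(y_j)_{j\in B_1(i)}$.

**(B1) Contraction.** For a fixed $\rho\in(0,1)$ and all $y,y'$, $\|h_\theta(y)-h_\theta(y')\|_\infty\le\rho\|y-y'\|_\infty$.

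**(B2) Additive shocks.** The equilibrium $Y^\theta(e)$ solves $y=h_\theta(y)+e$.

Banach's fixed point theorem gives a unique solution. Subtracting two equilibrium equations gives
$$\|Y^\theta(e)-Y^\theta(e')\|_\infty\le\frac{\|e-e'\|_\infty}{1-\rho}.\tag{2.3}$$
In particular, the equilibrium is measurable in the shocks.

## 3 Consistency

This section outlines the argument and then states the assumptions, the two lemmas, and the theorem.

### 3.1 Roadmap

Fix a sequence of integers $r_n\ge0$. As in IZ, give each node $u$ its own independent copy of $\zeta$. Let $\zeta^u$ agree with $\zeta$ on $B_{k+r_n}(u)$ and with that copy elsewhere. Define
$$W_n(\theta,\phi):=\frac1n\sum_u\ell_u(\theta,\phi;\zeta^u),\qquad m_n:=\frac{n}{\nu_n(k+r_n)}.$$
Lemma 1 shows that $W_n$ is close to $\widehat V_n$. Lemma 2 shows that, at any fixed $(\theta,\phi)$, it is close to $V_n$ except with probability exponentially small in $m_n$. The theorem follows by applying this bound to a finite list of pairs.

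### 3.2 Assumptions

**(H1) Shocks.** The coordinates of $\varepsilon$ are independent, and $\rho^{r_n}\|\varepsilon\|_\infty\xrightarrow{p}0$.

**(H2) Discriminator regularity.** There are constants $\eta\in(0,1/2)$ and $L_D$ such that every $D_\phi$ takes values in $[\eta,1-\eta]$ and, for all $u,y,y'$,
$$|D_\phi(S(u;y))-D_\phi(S(u;y'))|\le L_D\|y-y'\|_{\infty,B_k(u)}.$$

**(H3) Parameter regularity.** There are constants $L_n>0$ and events $\mathcal A_n$ with $\mathbb P(\mathcal A_n)\to1$ on which, for all $u,\phi,\theta,\theta'$,
$$|\ell_u(\theta,\phi;\zeta^u)-\ell_u(\theta',\phi;\zeta^u)|\le L_n\|\theta-\theta'\|.$$

**(H4) Entropy.** Let $\mathcal F_n:=\{\log D_\phi,\ \log(1-D_\phi):\phi\in\Phi_n\}$, and let $N$ denote covering numbers. Then $m_n\to\infty$ and, for every $s>0$,
$$\log N(s,\mathcal F_n,\|\cdot\|_\infty)+\log N(s/L_n,\Theta,\|\cdot\|)=o(m_n).$$

**(H5) Separation by the sieve.** Write $\Theta_\kappa:=\{\theta\in\Theta:\|\theta-\theta_0\|\ge\kappa\}$. For every $\kappa>0$ there is $\delta>0$ such that, for all large $n$, each $\theta\in\Theta_\kappa$ has a *witness* $\phi_\theta\in\Phi_n$ with
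$$V_n(\theta,\phi_\theta)\ge-\log4+\delta.$$

All five conditions follow from IZ's hypotheses, as the proof of Corollary 1 verifies.

### 3.3 Intermediate results

The first lemma bounds the influence of distant shocks.

**Lemma 1 (Influence decay).** *If $e,e'\in\mathbb R^n$ agree on $B_{k+r}(u)$, then for every $\theta$,*
$$\|Y^\theta(e)-Y^\theta(e')\|_{\infty,B_k(u)}\le\frac{\rho^{r+1}}{1-\rho}\|e-e'\|_\infty.$$

*Proof.* In Appendix A.

The second lemma handles the overlap between neighborhoods.

**Lemma 2 (Concentration with shared inputs).** *Let $Z_1,\dots,Z_n\in[-b,0]$ be measurable functions of finitely many independent inputs. Suppose each input is an argument of at most $\nu$ of the $Z_u$. Then for $t>0$,*
$$\mathbb P\Big(\Big|\frac1n\sum_u(Z_u-\mathbb EZ_u)\Big|>t\Big)\le2\exp\Big(-\frac{nt^2}{4\nu b^2}\Big).$$

*Proof.* In Appendix A.

### 3.4 Main result

**Theorem 1 (Consistency).** *Under (H1)–(H5), every estimator satisfying (2.1) obeys $\hat\theta_n\xrightarrow{p}\theta_0$.*

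*Proof.* In Appendix A.

IZ measure the sample size differently. They partition the nodes into $q_n$ blocks, within each of which the balls $B_{k+r_n}(u)$ are disjoint, and set $m_{\mathrm{eff},n}:=n/q_n$. Besides Section 2.2, their theorem assumes the following, for some $r_n\uparrow\infty$.

- **(A1), (C1), (C2).** Degrees are uniformly bounded, $\Theta$ is compact with $\theta_0$ in its interior, and $\sup_{n,\theta}\|h_\theta(0)\|_\infty<\infty$.
- **(C3) or (C3′).** Condition (C3) is the uniform bound $\|h_\theta(y)-h_{\theta'}(y)\|_\infty\le L_\theta\|\theta-\theta'\|$. The weaker (C3′), which their application needs, is (H3).
- **(C4).** The shocks are i.i.d., and $\rho^{r_n}\|\varepsilon\|_\infty\to0$ in probability and in mean.
- **(C5), (C6)(i).** The discriminators take values in $[\eta,1-\eta]$ and are $L_D$-Lipschitz for a distance satisfying $d_S(S(u;y),S(u;y'))\le\|y-y'\|_{\infty,B_k(u)}$.
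- **Growth and entropy, including (C6)(ii).** Condition (H4) holds with $m_{\mathrm{eff},n}$ in place of $m_n$.
- **(C7).** $\alpha_n:=\sup_\theta|V_n^*(\theta)-\sup_\phi V_n(\theta,\phi)|\to0$.
- **(C8), the conclusion of their Proposition 1.** For every $\kappa>0$ there is $\delta(\kappa)>0$ such that $V_n^*(\theta)-V_n^*(\theta_0)\ge\delta(\kappa)$ on $\Theta_\kappa$ for all large $n$.

**Corollary 1 (IZ, Theorem 2).** *Under these hypotheses, with either (C3) or (C3′), every estimator satisfying (2.1) is consistent.*

*Proof.* In Appendix A.

## 4 Conclusions

Consistency on a single graph rests on two facts: distant shocks have little effect, and each shock is close to only a small fraction of the nodes. Used directly, they give a short proof. They also show that bounded degree, the anchor (C2), identically distributed shocks, and convergence in mean in (C4) are not needed as separate assumptions. The sieve has only to detect false parameters, and need not approximate the unrestricted criterion.

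## A Mathematical proofs

**Proof of Lemma 1.** Let $y,y'$ be the two equilibria, and put $a_j:=\|y-y'\|_{\infty,B_j(u)}$. By (A2), replacing $y'$ with $y$ outside $B_1(i)$ leaves $h_{\theta,i}(y')$ unchanged. Hence (B1) gives
$$|h_{\theta,i}(y)-h_{\theta,i}(y')|\le\rho\|y-y'\|_{\infty,B_1(i)}.$$
For $i\in B_{k+r}(u)$ the shocks agree, so the left side equals $|y_i-y_i'|$. Thus $a_j\le\rho a_{j+1}$ for $j\le k+r$, and $a_k\le\rho^{r+1}\|y-y'\|_\infty$. Now apply (2.3). ∎

**Proof of Lemma 2.** Assume $t\le b$, since otherwise the probability is zero. Put $\lambda:=t/(2b^2)$, fix a sign, and let $g_u:=\exp(\pm\lambda(Z_u-\mathbb EZ_u))$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Eg_u\le e^{\lambda^2b^2}$.

Let $\mathbb E_j$ integrate over the $j$th input alone. At most $\nu$ of the $g_u$ involve that input, so Hölder's inequality gives
$$\mathbb E_j\prod_ug_u^{1/\nu}\le\prod_u(\mathbb E_jg_u)^{1/\nu}.$$
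Integration adds no arguments to a function, so this step can be repeated for each input in turn. The result is $\mathbb E\prod_ug_u^{1/\nu}\le\prod_u(\mathbb Eg_u)^{1/\nu}\le e^{n\lambda^2b^2/\nu}$. By Markov's inequality,
$$\mathbb P\Big(\pm\sum_u(Z_u-\mathbb EZ_u)>nt\Big)\le e^{n(\lambda^2b^2-\lambda t)/\nu}=e^{-nt^2/(4\nu b^2)}.$$
Add the bounds for the two signs. ∎

**Proof of Theorem 1.** Every loss lies in $[-b,0]$, where $b:=2\log(1/\eta)$. Both $\log x$ and $\log(1-x)$ are $\eta^{-1}$-Lipschitz on $[\eta,1-\eta]$. By independence, each $\zeta^u$ has the same law as $\zeta$, so $\mathbb EW_n=V_n$.

*Step 1: Resampling.* Set
$$\tau(\zeta):=\min\Big\{b,\ \frac{L_D\,\rho^{r_n}}{\eta(1-\rho)}\big(\|\varepsilon\|_\infty+\|\tilde\varepsilon\|_\infty\big)\Big\}.$$
Lemma 1 and (H2) give $|\ell_u(\theta,\phi;\zeta)-\ell_u(\theta,\phi;\zeta^u)|\le\tau(\zeta)+\tau(\zeta^u)$. Therefore, for all $(\theta,\phi)$,
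$$|\widehat V_n(\theta,\phi)-W_n(\theta,\phi)|\le R_n:=\tau(\zeta)+\frac1n\sum_u\tau(\zeta^u).$$
By (H1) and bounded convergence, $\mathbb ER_n=2\,\mathbb E\tau(\zeta)\to0$.

*Step 2: A finite list.* Fix $\kappa>0$, take $\delta$ from (H5), and put $t:=\delta/8$. Choose two deterministic sets from minimal covers.

- Cover $\Theta$ by balls of radius $t/(2L_n)$. Form $\Theta'$ by keeping one point of $\Theta_\kappa$ from each ball that meets $\Theta_\kappa$. Every $\theta\in\Theta_\kappa$ is then within $t/L_n$ of some $\theta'\in\Theta'$.
- Cover $\mathcal F_n$ by balls of radius $\eta t/4$. Form $\Phi'$ by keeping, from each ball that contains some $\log D_\phi$, one such $\phi$. The exponential is 1-Lipschitz on $(-\infty,0]$, so every $\phi$ has a $\phi'\in\Phi'$ with $\|D_\phi-D_{\phi'}\|_\infty\le\eta t/2$. Hence $|W_n(\theta_0,\phi)-W_n(\theta_0,\phi')|\le t$.

By (H4), the list
$$\mathcal T_n:=\{(\theta_0,\phi'):\phi'\in\Phi'\}\cup\{(\theta',\phi_{\theta'}):\theta'\in\Theta'\}$$
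has at most $e^{o(m_n)}$ members.

The summands of $W_n$ are functions of independent inputs, namely the $n$ pairs $(\varepsilon_v,\tilde\varepsilon_v)$ and the $n$ auxiliary copies of $\zeta$. The pair at $v$ enters the summand at $u$ only if $u\in B_{k+r_n}(v)$. Each auxiliary copy enters one summand. Lemma 2 with $\nu=\nu_n(k+r_n)$ and a union bound give
$$\mathbb P\Big(\max_{\mathcal T_n}|W_n-V_n|>t\Big)\le2|\mathcal T_n|\,e^{-m_nt^2/(4b^2)}\to0.$$

*Step 3: Comparison.* With probability tending to one, $\mathcal A_n$ occurs and each of $R_n$, $\xi_n$, and $\max_{\mathcal T_n}|W_n-V_n|$ is at most $t$. Work on this event. For every $\phi$, with $\phi'$ as above, (2.2) gives
$$\widehat V_n(\theta_0,\phi)\le W_n(\theta_0,\phi')+2t\le V_n(\theta_0,\phi')+3t\le-\log4+3t.$$
For every $\theta\in\Theta_\kappa$, with $\theta'$ as above, (H3) and (H5) give
$$\widehat V_n(\theta,\phi_{\theta'})\ge W_n(\theta',\phi_{\theta'})-2t\ge V_n(\theta',\phi_{\theta'})-3t\ge-\log4+5t.$$
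The first display and (2.1) imply $\sup_\phi\widehat V_n(\hat\theta_n,\phi)\le-\log4+4t$. The second then shows that $\hat\theta_n\notin\Theta_\kappa$. ∎

**Proof of Corollary 1.** Condition (C4) contains (H1), and (C5) with (C6)(i) gives (H2). Condition (C3′) is (H3). If (C3) is assumed instead, subtracting equilibrium equations gives
$$\|Y^\theta(e)-Y^{\theta'}(e)\|_\infty\le\frac{L_\theta}{1-\rho}\|\theta-\theta'\|,$$
so (H3) holds with $L_n=L_DL_\theta/(\eta(1-\rho))$.

For any $v$, the balls $B_{k+r_n}(u)$ with $u\in B_{k+r_n}(v)$ all contain $v$. Their centers therefore lie in different blocks. Hence $q_n\ge\nu_n(k+r_n)$ and $m_n\ge m_{\mathrm{eff},n}$, which gives (H4).

Finally, (C7), (C8), and (2.2) give $\sup_\phi V_n(\theta,\phi)\ge-\log4+\delta(\kappa)-\alpha_n$ on $\Theta_\kappa$ for large $n$. Thus (H5) holds with $\delta=\delta(\kappa)/2$, and Theorem 1 applies. ∎

## B Discussion

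Nothing in this appendix is needed for Theorem 1 or Corollary 1.

### B.1 Comparison of the proofs

Both proofs use resampling, an exponential bound, and finite covers. The table lists what changes.

| Step in IZ | Treatment here |
|---|---|
| Equilibrium size, propagation of Picard iterates, and their tail (Lemmas 6(a), 7) | The recursion $a_j\le\rho a_{j+1}$ |
| Sample and population truncation errors (Lemmas 8, 11) | Bounded convergence; the population error is zero |
| Dependence graph, coloring, and recombination of blocks (Lemmas 9, 10) | Hölder's inequality, one input at a time |
| Product net, auxiliary criteria, and uniform convergence (Lemma 10, Corollary 2) | The list $\mathcal T_n$ and two inequalities |

The gain from $m_{\mathrm{eff},n}$ to $m_n$ can be large. The undirected binary de Bruijn graph has $n=2^H$ nodes, degree at most 4, and diameter at most $H$. Take $\rho=1/2$ and i.i.d. shocks with $\mathbb P(|\varepsilon_1|>x)=x^{-2}$ for $x\ge1$. The largest shock has order $2^{H/2}$, so (H1) holds exactly when $r_n-H/2\to\infty$. Any two balls of radius $k+r_n$ then eventually meet, and $m_{\mathrm{eff},n}=1$. In contrast, $r_n=\lceil0.6H\rceil$ gives $m_n\ge2^{H-1}/3^{k+r_n}\to\infty$, because $3^{0.6}<2$.

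### B.2 Uniform separation

Condition (C8) is a hypothesis of IZ's consistency theorem. They also derive it from limit conditions, using continuity of the Jensen–Shannon divergence on a compact set of laws. A standard Pinsker-type bound makes that step unnecessary.

Let $P_n^\theta$ be the law of the ego object at a uniformly drawn node. Given an event $A$, put $d:=P_n^{\theta_0}(A)-P_n^\theta(A)$. Take $D=\frac12+\frac d4$ on $A$ and $D=\frac12-\frac d4$ elsewhere. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, this discriminator has population criterion at least $-\log4+d^2/2$. Therefore
$$V_n^*(\theta)+\log4\ge\tfrac12\|P_n^\theta-P_n^{\theta_0}\|_{\mathrm{TV}}^2.\tag{B.1}$$

Let $\bar P_n^\theta$ be the law of the same object with its covariates deleted, and let $L_u^\theta$ be the law of the outcomes on $B_k(u)$. A superscript $(r)$ replaces the equilibrium by the $(r+1)$st iterate of $y\mapsto h_\theta(y)+\varepsilon$, started at zero. Densities of covariate-free objects are taken with respect to the image of Lebesgue measure on each graph type. IZ's limit conditions supply the following.¹

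**(P1)** For each $r$, the empirical law of the covariate-marked balls $\omega_u$ of radius $k+r$ converges weakly to some $\mu_{k+r}$. The density of $\bar P_n^{\theta,(r)}$ is $n^{-1}\sum_uq_{\theta,r}(s\mid\omega_u)$. For almost every $s$, the function $q_{\theta,r}(s\mid\cdot)$ is bounded, and is continuous at each point of the support of $\mu_{k+r}$.

**(P2)** The densities of $L_u^\theta$ and $L_u^{\theta,(r)}$, and the $\theta$-gradient of the former, have an integrable envelope that depends only on the dimension. Also, $\|L_u^\theta-L_u^{\theta,(r)}\|_{\mathrm{TV}}\le C\rho^{r+1}$ uniformly.

**(P3)** The total variation limit of $\bar P_n^\theta$, shown below to exist, differs from that of $\bar P_n^{\theta_0}$ whenever $\theta\ne\theta_0$.

**Proposition 1 (IZ, Proposition 1).** *If degrees are bounded and $\Theta$ is compact, then (P1)–(P3) imply (C8).*

*Proof.* Fix $\theta$ and $r$. By (P1), the densities of $\bar P_n^{\theta,(r)}$ converge almost everywhere. On each of the finitely many graph types they are dominated by the envelope in (P2), averaged over relabelings. They therefore converge in $L^1$. Since $\|\bar P_n^\theta-\bar P_n^{\theta,(r)}\|_{\mathrm{TV}}\le C\rho^{r+1}$ for all $n$ and $r$, the sequence $\bar P_n^\theta$ is Cauchy in total variation and has a limit.

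If (C8) fails, compactness gives a subsequence with $\theta_n\to\theta_*\ne\theta_0$ and $V_n^*(\theta_n)\to-\log4$. Deleting covariates cannot increase total variation, so (B.1) gives $\|\bar P_n^{\theta_n}-\bar P_n^{\theta_0}\|_{\mathrm{TV}}\to0$. The gradient envelope gives $\|\bar P_n^{\theta_n}-\bar P_n^{\theta_*}\|_{\mathrm{TV}}=O(\|\theta_n-\theta_*\|)\to0$. The limits at $\theta_*$ and $\theta_0$ thus coincide, contrary to (P3). ∎

¹ Two clauses are stated in the form that IZ's own argument requires. Continuity in (P1) refers to the ambient space of marked balls. The gradient bound in (P2) holds on a neighborhood of $\Theta$, so that it can be integrated along short segments.

### B.3 Identification on a fixed graph

IZ's Theorem 1 concerns local identification at fixed $n$, and neither consistency proof uses it. It rests on two conditions at a radius $k_0$. In this subsection, $L_u^\theta$ refers to that radius.

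Condition **(D2)** supplies constants $c_g,t_0>0$ and, for each unit direction $z$, a node $u$ with the following property. For $|t|\le t_0$, the density of $L_u^{\theta_0+tz}-L_u^{\theta_0}$ is within $c_g|t|/2$ of $tg$ in $L^1$, where $\|g\|_{L^1}\ge c_g$. Condition **(D3)** says that the covariate-marked rooted balls of radius $k_0$ are pairwise nonisomorphic.

Inequality (B.1) gives a short proof of identification, with one qualification.

**Proposition 2 (Identification).** *Assume (D2) and (D3). Suppose either that $k\ge2k_0$, or that $k\ge k_0$ and no covariate-marked rooted ball of radius $k_0$ has a nontrivial automorphism. Then $V_n^*(\theta)>V_n^*(\theta_0)$ whenever $0<\|\theta-\theta_0\|<t_0$.*

*Proof.* By (D3), an ego object reveals its root $u$. It also reveals which outcome belongs to which node of $B_{k_0}(u)$. In the first case, this holds because it contains the radius-$k_0$ ball of every such node. In the second, the labeling is unique. Hence $P_n^\theta$ determines every $L_u^\theta$. By (D2), some $L_u^\theta$ differs from $L_u^{\theta_0}$, and (B.1) finishes the proof. ∎

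IZ state the conclusion for all $k\ge k_0$. Their proof recovers labeled outcomes from an unlabeled object, which can be impossible when covariates are tied. The following example shows that some qualification is necessary.

Take the path $v-u-w-a$ with covariates $0,1,0,2$, so that (D3) holds at $k=k_0=1$. Let the shocks be standard normal, with density $\psi$ and distribution function $\Psi$. Choose a nonzero smooth function $c$ with compact support, and put $J(x,x'):=\sin x\sin2x'-\sin2x\sin x'$. For $\theta$ near $\theta_0=0$, set $h_{\theta,i}=0$ for $i\ne u$ and
$$h_{\theta,u}(y):=y_u-\Psi^{-1}\big(\Psi(y_u)+\theta\,c(y_u)J(y_v,y_w)\big).$$
This map is smooth and local, its derivatives are bounded, and its $y$-gradient is uniformly $O(|\theta|)$. It therefore meets IZ's contraction and smoothness conditions. The density of $(Y_v,Y_u,Y_w)$ is
$$\psi(y_v)\psi(y_w)\big[\psi(y_u)+\theta\,c'(y_u)J(y_v,y_w)\big],$$
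so (D2) holds at $u$ with zero remainder.

The ego object at $u$ does not distinguish $v$ from $w$, and $J$ is antisymmetric, so its law does not depend on $\theta$. Every other ball omits $v$ or $w$. Integrating out that outcome removes the term in $\theta$, because $J$ is odd in each argument. Thus $P_n^\theta$ is constant in $\theta$. This does not affect the consistency theorem, which assumes separation through (C8).
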